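\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\alph{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ST}{\mathcal{T}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\bs}{\bar\sigma}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\begin{document}

\title{Sampled-Data Adaptive Control Barrier Functions with Order-Optimal Excess Conservativeness Under Bounded Disturbances and No Excitation Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
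This article addresses state constraints for control-affine systems with measured state, $p$ unknown constant parameters that enter linearly, and a disturbance.
The parameters and the disturbance lie in known compact sets, and neither has lower relative degree than the control.
We construct a sampled-data adaptive control-barrier-function (CBF) constraint that guarantees safety and has nonincreasing conservativeness.
A disturbance can make part of the conservativeness unavoidable, and we bound the excess over this part without any excitation condition.
Suppose that the regressor has norm at most $M$, the parameter set has diameter $D$, and the disturbance term ranges over an interval of length at most $\sigma\in(0,MD]$.
Then, apart from a user-selected tolerance, the excess summed over $N$ sample periods is at most of order
$MD+\sigma N^{(p-1)/(p+1)}\log^{2/(p+1)}(1+MD/\sigma)$.
A linear example shows that this bound is optimal, up to a factor depending only on $p$, among all constraints that are updated at the sample times and are guaranteed to lower bound the known-parameter constraint.
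If there is no disturbance and the tolerances tend to zero, then the conservativeness itself vanishes along every solution that exists for all time.
\end{abstract}

\section{Introduction}

A controller for a safety-critical system has to keep the state in a prescribed set while giving up as little performance as possible.
Control barrier functions (CBFs) turn the first requirement into an inequality that is affine in the control, and a desired control is then modified only as much as this inequality demands \cite{ames,xiao}.

The CBF inequality depends on the model.
If the model is uncertain, then the inequality can be tightened to cover the worst case \cite{jankovic,cohen2}, at the price of unnecessary intervention.
Adaptive CBFs use data to lower this price \cite{taylor,lopez,cohen1}.
In particular, set-membership identification is used for this purpose in \cite{lopez}.

Our starting point is the work of Gutierrez and Hoagg \cite{gh}.
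They treat disturbance-free systems with a sampled-data least-squares estimator and a closed-form control.
They obtain safety \cite[Thm.~2]{gh} and, under persistency of excitation, convergence of the adaptive constraint to the ideal constraint that uses the true parameter \cite[Prop.~4]{gh}.
Safety alone does not need excitation; recent designs include \cite{kamaldar,das,dorsey}.
For disturbance-free systems that start inside the safe set, \cite{shen} uses the triggered identifier of \cite{kk} to remove the effect of the parameter error along the trajectory after at most $p$ updates, where $p$ is the number of parameters.
That result needs no excitation, but it rests on exact linear equations for the parameter, which a disturbance destroys.

With bounded disturbances, convergence results for set-membership estimation such as \cite{bai,li} assume excitation and disturbances that come close to their bounds.
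The method of \cite{ho} needs neither, but it permits a finite number of mistakes.
Moreover, a controller that has to be safe for all plausible models can be unable to match one that knows the model \cite{saligrama}.
Thus, it is natural to ask how much conservativeness can be removed, and how quickly, if nothing is assumed about excitation or about the disturbance beyond its bound.

This article answers that question for sampled-data constraints of the type used in \cite{gh}.
As in \cite{gh}, the state is measured, the control is unconstrained, and the uncertainty does not have lower relative degree than the control.
There are 2 main results.
First, Theorem~\ref{th:main} extends the safety guarantee of \cite{gh} to bounded disturbances and replaces the excitation hypothesis by an explicit bound that holds along every solution.
The conservativeness is at most a disturbance term, which is zero in the setting of \cite{gh}, plus an excess.
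For a bounded regressor and summable design tolerances, the excess accumulated over $N$ periods is $O(N^{(p-1)/(p+1)})$, and the coefficient of the growing term tends to zero with the disturbance bound.
Second, Theorem~\ref{th:lower} shows that the disturbance term cannot be dropped, and that the bound on the excess has the optimal worst-case dependence on the horizon, the disturbance size, the regressor size, and the prior uncertainty simultaneously.
The two bounds differ by a factor that depends only on $p$, which we do not optimize.
To our knowledge, they are the first matching bounds of this kind.

The closed-form control and the interpolation between samples are taken from \cite{gh}, and minimizing a CBF inequality over a parameter set appears in \cite{cohen2}.
The new step is a bound on the depths of successive cuts of a convex set (Lemmas~\ref{lem:ball} and~\ref{lem:slab}).
Its proof borrows the enclosing sphere from Dudley's polytope approximation \cite{dudley}, and the use of a monotone geometric potential from nested convex body chasing \cite{bubeck}.
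Counting informative samples is also the idea behind the eluder dimension \cite{russo}.
In online optimization, \cite{bmv1} obtains the planar exponent $1/3$ for successive projections onto nested sets, and \cite{bmv2} obtains a lower bound by removing caps from concentric spheres, a device that we also use in Section~\ref{sec:lower}.

\section{Notation}

For a differentiable function $q:\R^n\to\R$ and a matrix-valued function $\upsilon$ with $n$ rows, we write $L_\upsilon q(x)\triangleq q'(x)\upsilon(x)$.
Every derivative with respect to $x$ that appears below is assumed to exist and be continuous.
The 2 norm is $\|\cdot\|$, the closed unit ball is $\B$, and the mean of a function $y$ over an interval $I$ is $\langle y\rangle_I$.
We write $X\lesssim Y$ or $Y\gtrsim X$ if $X\le CY$, where $C>0$ depends only on $p$.

For a nonempty compact convex set $K\subset\R^p$ and $a\in\R^p$, let
\begin{equation*}
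\ell(K,a)\triangleq\min_{\theta\in K}a^\T\theta,\quad
\wid(K,a)\triangleq\max_{\theta,\theta'\in K}a^\T(\theta-\theta').
\end{equation*}
The Hausdorff distance between two such sets $K'\subseteq K$ is
$\dH(K,K')=\max_{\|a\|=1}[\ell(K',a)-\ell(K,a)]$.

We use 2 classical facts.
First, if $K$ has nonempty interior, then there is an affine bijection $T$ such that $p^{-1}\B\subseteq TK\subseteq\B$ \cite{john}.
Second, consider the \emph{cap} of points on the unit sphere of $\R^p$ within distance $r\in(0,\sqrt2]$ of a given point on that sphere.
Its normalized surface measure is both $\lesssim r^{p-1}$ and $\gtrsim r^{p-1}$.

\section{Problem Formulation}

Consider the system
\begin{equation}
\dot x=f(x)+\phi(x)\theta_*+g(x)u+E(x)w,
\label{eq:dyn}
\end{equation}
with measured state $x(t)\in\R^n$, initial state $x_0$, control $u(t)\in\R^m$, and known locally Lipschitz $f$, $\phi$, $g$, and $E$.
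The unknown constant $\theta_*$ belongs to a known compact convex set $\Theta\subset\R^p$ of diameter $D>0$.
A set that is only bounded can be replaced by its closed convex hull.
The disturbance $w$ is any Lebesgue measurable function with values in a known compact set $W$.
The case $W=\{0\}$ is the system in \cite{gh}.

The state constraint is $\psi_0(x)\ge0$, where $\psi_0:\R^n\to\R$.
We assume the following:

\begin{assumption}\label{as:1}
There is an integer $d\ge1$ such that $L_gL_f^i\psi_0$, $L_\phi L_f^i\psi_0$, and $L_EL_f^i\psi_0$ are identically zero for $0\le i\le d-2$.
\end{assumption}

Let $\alpha_0,\ldots,\alpha_{d-2}$ be sufficiently smooth extended class-$\mathcal K$ functions, and for $1\le i\le d-1$, define
\begin{equation}
\psi_i(x)\triangleq L_f\psi_{i-1}(x)+\alpha_{i-1}(\psi_{i-1}(x)).
\label{eq:psii}
\end{equation}
Let $\bar C\triangleq\{x\mid\psi_i(x)\ge0\text{ for }0\le i\le d-1\}$.

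\begin{assumption}\label{as:2}
The derivative $\psi_{d-1}'$ is locally Lipschitz, and $L_g\psi_{d-1}(x)\ne0$ wherever $\psi_{d-1}(x)=0$.
\end{assumption}

If $E=0$ and zero is a regular value of $\psi_{d-1}$, then these are the hypotheses of \cite[Thm.~2]{gh}.

Define the \emph{regressor} $a(x)\triangleq L_\phi\psi_{d-1}(x)^\T$, and let $b(x)\triangleq L_E\psi_{d-1}(x)$,
\begin{equation*}
\underline b(x)\triangleq\min_{\hat w\in W}b(x)\hat w,\qquad
\overline b(x)\triangleq\max_{\hat w\in W}b(x)\hat w.
\end{equation*}
Let $\alpha:\R\to\R$ be locally Lipschitz and nondecreasing with $\alpha(0)=0$.
We consider constraints $\psi\ge0$, where
\begin{align}
\psi(t,x,\hat u,\hat\delta)&\triangleq L_f\psi_{d-1}(x)+L_g\psi_{d-1}(x)\hat u+\mu(t,x)\nonumber\\
&\quad+\underline b(x)+\alpha(\psi_{d-1}(x))+\hat\delta\psi_{d-1}(x).
\label{eq:psi}
\end{align}
Here, $\hat\delta$ is a slack variable, and $\mu(t,x)$ stands in for the unknown term $a(x)^\T\theta_*$.
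The \emph{ideal constraint function} $\psi_*$ is \eqref{eq:psi} with $\mu(t,x)=a(x)^\T\theta_*$.

Let $0=t_0<t_1<\cdots$ be sample times with $t_k\to\infty$, and let $\ST_k\triangleq[t_k,t_{k+1})$.
A parameter $\theta\in\Theta$ is \emph{consistent at $t_k$} if the record of $(x,u)$ on $[0,t_k]$ satisfies \eqref{eq:dyn} with $\theta$ in place of $\theta_*$ for some disturbance with values in $W$.

\begin{definition}\label{def:valid}
A \emph{valid rule} uses the record on $[0,t_k]$ to select a continuous function $\mu$ on $\ST_k\times\R^n$ such that $\mu(t,x)\le a(x)^\T\theta$ for all $(t,x)\in\ST_k\times\R^n$ and all $\theta$ that are consistent at $t_k$.
\end{definition}

Validity is the guarantee that $\psi\le\psi_*$ regardless of $\theta_*$ and $w$, as in \cite[Prop.~4(b)]{gh}.
Along a solution, define the \emph{conservativeness} $c$, the \emph{disturbance gap} $s$, and the \emph{excess conservativeness} $e_k$ by
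\begin{align}
c(t)&\triangleq\psi_*-\psi=a(x(t))^\T\theta_*-\mu(t,x(t)),\label{eq:c}\\
s(t)&\triangleq\overline b(x(t))-b(x(t))w(t),\label{eq:s}\\
e_k&\triangleq\langle c-s\rangle_{\ST_k}.\label{eq:e}
\end{align}
Note that $0\le s\le\overline b-\underline b$, and that $s=0$ if $W=\{0\}$.
To interpret $e_k$, observe that for almost all $t$,
\begin{equation}
\dot\psi_{d-1}+\alpha(\psi_{d-1})+\hat\delta\psi_{d-1}-\psi=(\overline b-\underline b)+(c-s),
\label{eq:margin}
\end{equation}
where $\psi$ is evaluated at $(t,x(t),u(t),\hat\delta)$.
The left side is the amount by which $\psi$ underestimates the true barrier expression.
Even for the ideal constraint, this amount equals $\overline b-\underline b$ for some disturbance.
Thus, $e_k\le0$ means that, on average over $\ST_k$, the adaptive constraint wastes no more margin than the ideal constraint does in its worst case.

Our bounds on $[0,t_N]$ are stated in terms of any numbers $M>0$ and $\sigma\ge0$ such that for all $t\in[0,t_N]$,
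\begin{equation}
\|a(x(t))\|\le M,\qquad\overline b(x(t))-\underline b(x(t))\le\sigma.
\label{eq:bounds}
\end{equation}
Such numbers exist for every solution on $[0,t_N]$, and the control does not use them.
Define $\bs\triangleq\min\{\sigma,MD\}$,
\begin{align}
\Lambda&\triangleq\log(1+MD/\bs),\label{eq:Lambda}\\
R_N&\triangleq MD+\bs\,\Lambda^{\frac{2}{p+1}}N^{\frac{p-1}{p+1}},\label{eq:RN}
\end{align}
where $R_N\triangleq MD$ if $\sigma=0$.
Note that $\Lambda\ge\log2$.

Finally, let $u_{\rm d}(t,x,\hat\theta)\in\R^m$ be a locally Lipschitz desired control, let $H(x,\hat\theta)$ be locally Lipschitz, symmetric, and positive definite, let $\beta>0$, and consider the cost
\begin{equation}
\bar J\triangleq\tfrac12(\hat u-u_{\rm d})^\T H(\hat u-u_{\rm d})+\tfrac\beta2\hat\delta^2.
\label{eq:cost}
\end{equation}
We seek a valid rule for which minimizing \eqref{eq:cost} subject to $\psi\ge0$ keeps $x$ in $\bar C$, and for which the worst case of $\sum_{k<N}e_k$ is as small as possible.

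\section{Parameter Estimation}\label{sec:est}

This section constructs nested sets $\Theta_k$ that contain $\theta_*$, together with computable numbers $\tau_k$ that control the excess conservativeness.
The results hold along any solution of \eqref{eq:dyn}, for every completed sample period.

Select tolerances $\rho_k>0$, and divide $\ST_k$ into half-open \emph{cells} as follows.
The first cell starts at $t_k$.
A cell that starts at $t'$ ends at the first $t$ with $\|a(x(t))-a(x(t'))\|=\rho_k/2$, or at $t_{k+1}$ if that is earlier.
By uniform continuity on $[t_k,t_{k+1}]$, there are finitely many cells.
For a cell $I=[t',t'')$, define $A_I\triangleq\langle a(x)\rangle_I$ and
\begin{align}
Y_I&\triangleq\frac{\psi_{d-1}(x(t''))-\psi_{d-1}(x(t'))}{t''-t'}\nonumber\\
&\quad-\langle L_f\psi_{d-1}(x)+L_g\psi_{d-1}(x)u\rangle_I.
\label{eq:Y}
\end{align}
Then, \eqref{eq:dyn} and the construction of the cells give
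\begin{gather}
Y_I=A_I^\T\theta_*+\langle b(x)w\rangle_I,\label{eq:reg}\\
\|a(x(t))-A_I\|\le\rho_k\quad\text{for all }t\in I.\label{eq:osc}
\end{gather}
Each cell determines the slab
\begin{equation*}
S_I\triangleq\{\theta\mid\langle\underline b(x)\rangle_I\le Y_I-A_I^\T\theta\le\langle\overline b(x)\rangle_I\}.
\end{equation*}

Let $\Theta_{-1}\triangleq\Theta_0\triangleq\Theta$ and $\theta_{-1}\triangleq\theta_0\in\Theta$.
The \emph{depth} of a cell $I\subseteq\ST_k$ is
\begin{equation}
\tau(I)\triangleq Y_I-\langle\overline b(x)\rangle_I-\ell(\Theta_{k-1},A_I).
\label{eq:depth}
\end{equation}
Let $I_k$ be the first cell of largest depth in $\ST_k$, and define $A_k\triangleq A_{I_k}$ and $\tau_k\triangleq\max\{\tau(I_k),0\}$.
At time $t_{k+1}$, the update is
\begin{align}
\Theta_{k+1}&\triangleq\Theta_k\cap S_{I_k}\cap Z_k,\label{eq:Theta}\\
\theta_{k+1}&\triangleq\operatorname*{argmin}_{\theta\in\Theta_{k+1}}\|\theta-\theta_k\|.\label{eq:theta}
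\end{align}
Here, $Z_k$ is any closed convex set that is computed from the record and contains all parameters consistent at $t_{k+1}$.
It allows for additional information and is needed only in Remark~\ref{rem:gh}.
If $Z_k=\R^p$ and $\Theta$ is a polytope, then $\Theta_k$ is a polytope with at most $2k$ additional inequalities, and $\ell(\Theta_k,a)$ is the value of a linear program.
The derivative $\dot x$ is not used.

The first result collects the basic properties of this estimator.

\begin{proposition}\label{prop:basic}
For all $k\ge0$, the following hold:
\begin{enumerate}
\item $\Theta_k$ contains every parameter that is consistent at $t_k$. In particular, $\theta_*\in\Theta_k$.
\item $\|\theta_{k+1}-\theta_*\|\le\|\theta_k-\theta_*\|$.
\item For every cell $I\subseteq\ST_k$ and all $t\in I$,
\begin{equation*}
a(x(t))^\T\theta_*-\ell(\Theta_{k-1},a(x(t)))\le\langle s\rangle_I+\tau_k+D\rho_k.
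\end{equation*}
\item $\tau_k\le\ell(\Theta_{k+1},A_k)-\ell(\Theta_{k-1},A_k)$.
\item If \eqref{eq:bounds} holds and $k<N$, then $\|A_k\|\le M$ and $\wid(\Theta_{k+1},A_k)\le\bs$.
\end{enumerate}
\end{proposition}

\begin{proof}
To prove (a), note that a parameter consistent at $t_{k+1}$ satisfies \eqref{eq:reg} with its own disturbance.
Hence, it lies in $S_{I_k}\cap Z_k$, and (a) follows by induction.
Statement (b) holds because projection onto the closed convex set $\Theta_{k+1}$ is nonexpansive and fixes $\theta_*$.

To prove (c), note that the function
\begin{equation}
a\mapsto a^\T\theta_*-\ell(\Theta_j,a)=\max_{\theta\in\Theta_j}a^\T(\theta_*-\theta)
\label{eq:lip}
\end{equation}
is $D$-Lipschitz for every $j$.
By \eqref{eq:reg} and \eqref{eq:depth}, its value for $j=k-1$ and $a=A_I$ is $\langle s\rangle_I+\tau(I)\le\langle s\rangle_I+\tau_k$.
Thus, \eqref{eq:osc} yields (c).

To prove (d), note that its right side is nonnegative because $\Theta_{k+1}\subseteq\Theta_{k-1}$, and is at least $\tau(I_k)$ because $\Theta_{k+1}\subseteq S_{I_k}$.
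Finally, (e) follows from \eqref{eq:bounds} and $\Theta_{k+1}\subseteq S_{I_k}\cap\Theta$.
\end{proof}

It remains to show that deep cuts are rare.
We begin with a bound for arbitrary nested convex sets.

\begin{lemma}\label{lem:ball}
Let $\B\supseteq K_0\supseteq\cdots\supseteq K_N$ be nonempty compact convex subsets of $\R^p$.
Then,
\begin{equation*}
\sum_{j<N}\dH(K_j,K_{j+1})^{\frac{p+1}{2}}\lesssim1.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the sphere of radius 2 about the origin, and let $V_j$ be the mean of $\dist(\zeta,K_j)$ over $\zeta\in\mathcal S$.
Then, $1\le V_0\le\cdots\le V_N\le3$.

Fix $j$ such that $\eta\triangleq\dH(K_j,K_{j+1})>0$, and note that $\eta\le2$.
There are a unit vector $\nu$ and a point $y\in K_j$ such that $\nu^\T(y-\theta)\ge\eta$ for all $\theta\in K_{j+1}$.
Hence, for all $\zeta$,
\begin{equation}
\dist(\zeta,K_{j+1})\ge\nu^\T(\zeta-y)+\eta.
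\label{eq:d1}
\end{equation}
Since $y\in\B$, there is $\lambda\ge1$ such that $\zeta_0\triangleq y+\lambda\nu\in\mathcal S$.
Expanding $\|\zeta-y\|^2=\|\lambda\nu+\zeta-\zeta_0\|^2$ gives
\begin{align}
\dist(\zeta,K_j)&\le\|\zeta-y\|\le\frac{\|\zeta-y\|^2+\lambda^2}{2\lambda}\nonumber\\
&=\nu^\T(\zeta-y)+\frac{\|\zeta-\zeta_0\|^2}{2\lambda}.
\label{eq:d2}
\end{align}
The difference $\dist(\zeta,K_{j+1})-\dist(\zeta,K_j)$ is nonnegative everywhere.
By \eqref{eq:d1} and \eqref{eq:d2}, it is at least $\eta/2$ if $\|\zeta-\zeta_0\|\le\sqrt\eta$.
This part of $\mathcal S$ has normalized measure $\gtrsim\eta^{(p-1)/2}$.
Thus, $V_{j+1}-V_j\gtrsim\eta^{(p+1)/2}$, and summing over $j$ proves the result.
\end{proof}

Lemma~\ref{lem:ball} does not use the fact that each cut leaves a set that is thin in the direction of the cut.
The next result uses this fact to obtain the correct dependence on $\bs$.

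\begin{lemma}\label{lem:slab}
Let $0<\bs\le MD$, and let $K_0\supseteq\cdots\supseteq K_N$ be nonempty compact convex subsets of $\R^p$ with diameter at most $D$.
For $j<N$, let $a_j$ satisfy $\|a_j\|\le M$ and $\wid(K_{j+1},a_j)\le\bs$, and define $\Delta_j\triangleq\ell(K_{j+1},a_j)-\ell(K_j,a_j)$.
Then, the following hold:
\begin{enumerate}
\item $\sum_{j<N}\min\{\Delta_j/\bs,1\}^{(p+1)/2}\lesssim\Lambda$.
\item $\sum_{j<N}\Delta_j\lesssim R_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $G_j\triangleq K_j+(\bs/M)\B$ and $v_j\triangleq\vol G_j$.
The sets $G_j$ are nested, $\wid(G_{j+1},a_j)\le3\bs$, and $\Delta_j=\ell(G_{j+1},a_j)-\ell(G_j,a_j)$.
Since $G_0$ lies in a ball of radius $D+\bs/M$ and $G_N$ contains a ball of radius $\bs/M$,
\begin{equation}
\log(v_0/v_N)\le p\Lambda.
\label{eq:vol}
\end{equation}

For each $i$, let $T_i$ be an affine bijection with $p^{-1}\B\subseteq T_iG_i\subseteq\B$.
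For $j\ge i$, let $a_{ji}$ be the vector for which $a_{ji}^\T T_i\theta-a_j^\T\theta$ does not depend on $\theta$.
If $a_j\neq0$, then $T_iG_{j+1}$ lies in $\B$ and between parallel hyperplanes at distance $3\bs/\|a_{ji}\|$.
Its volume is therefore at most $2^{p-1}\cdot3\bs/\|a_{ji}\|$, whereas $\vol T_iG_i\ge p^{-p}\vol\B$.
Affine maps preserve volume ratios, so $\|a_{ji}\|\lesssim\bs v_i/v_{j+1}$.
Since $\Delta_j\le\|a_{ji}\|\dH(T_iG_j,T_iG_{j+1})$, we obtain
\begin{equation}
\Delta_j\lesssim\bs\,\frac{v_i}{v_{j+1}}\,\dH(T_iG_j,T_iG_{j+1}),\qquad i\le j<N,
\label{eq:key}
\end{equation}
which is also true if $a_j=0$.

To prove (a), call $\lfloor\log_2(v_0/v_j)\rfloor$ the \emph{level} of $j$.
The level is nondecreasing in $j$.
By \eqref{eq:vol} and $\Lambda\ge\log2$, it takes $\lesssim\Lambda$ values.
Let $i,\ldots,i'$ be the indices of one level.
If $i\le j<i'$, then $v_i/v_{j+1}<2$.
Thus, \eqref{eq:key} and Lemma~\ref{lem:ball}, applied to $T_iG_i\supseteq\cdots\supseteq T_iG_{i'}$, give
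\begin{equation*}
\sum_{i\le j<i'}(\Delta_j/\bs)^{\frac{p+1}{2}}\lesssim1.
\end{equation*}
The remaining index $i'$ contributes at most 1 to the sum in (a).
Adding over the levels confirms (a).

To prove (b), we split the sum into 3 parts.
First, by (a) and H\"older's inequality, the terms with $\Delta_j\le\bs$ have sum $\lesssim\bs\Lambda^{2/(p+1)}N^{(p-1)/(p+1)}$.
Second, by \eqref{eq:vol}, at most $2p$ indices satisfy $v_j/v_{j+1}>e^{\Lambda/2}$, and each has $\Delta_j\le MD$.
Third, consider the indices with $\Delta_j>\bs$ and $v_j/v_{j+1}\le e^{\Lambda/2}$.
By (a), there are $\lesssim\Lambda$ of them.
For each, \eqref{eq:key} with $i=j$ gives $\Delta_j\lesssim\bs e^{\Lambda/2}$.
Since
\begin{equation*}
\bs\Lambda e^{\Lambda/2}\le\bs e^{\Lambda}=\bs+MD\le2MD,
\end{equation*}
their sum is $\lesssim MD$, which confirms (b).
\end{proof}

We can now bound the depths without an excitation condition.

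\begin{proposition}\label{prop:depth}
Assume that \eqref{eq:bounds} holds. Then, the following hold:
\begin{enumerate}
\item $\sum_{k<N}\tau_k\lesssim R_N$.
\item If $\sigma>0$ and $\gamma\in(0,1]$, then the number of $k<N$ with $\tau_k\ge\gamma\bs$ is $\lesssim\Lambda\gamma^{-(p+1)/2}$.
\item If $\sigma=0$, then at most $2p$ of $\tau_0,\ldots,\tau_{N-1}$ are nonzero.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the chains $\Theta_{-1}\supseteq\Theta_1\supseteq\Theta_3\supseteq\cdots$ and $\Theta_0\supseteq\Theta_2\supseteq\cdots$.
Each $k<N$ corresponds to the step from $\Theta_{k-1}$ to $\Theta_{k+1}$ in one of them, and we assign the vector $A_k$ to that step.
If $\sigma>0$, then Proposition~\ref{prop:basic}(e) shows that Lemma~\ref{lem:slab} applies to both chains.
Thus, (a) and (b) follow from Proposition~\ref{prop:basic}(d).

If $\sigma=0$ and $\tau_k>0$, then Proposition~\ref{prop:basic}(d),(e) imply that $A_k^\T\theta$ is constant on $\Theta_{k+1}$ but not on $\Theta_{k-1}$.
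Hence, the affine dimension drops, which happens at most $p$ times in each chain.
This confirms (c), and (a) follows because $\tau_k\le MD$.
\end{proof}

The dimension count in the last paragraph is the argument of \cite{kk,shen}.
The next result improves the exponent of $N$ if the regressor is smooth and $n<p-1$.

\begin{proposition}\label{prop:n}
Assume that $x(t)$ lies in a closed ball $X\subset\R^n$ for all $t\in[0,t_N]$, and that $a'$ is Lipschitz on $X$.
Then,
\begin{equation*}
\sum_{k<N}\tau_k\le CN^{\frac{n}{n+2}}+2D\sum_{k<N}\rho_k,
\end{equation*}
where $C$ depends only on $n$, $D$, the radius of $X$, and bounds on $\|a\|$, $\|a'\|$, and the Lipschitz constant of $a'$ on $X$.
\end{proposition}

\begin{proof}
Let $x_{\rm c}$ be the center of $X$, let $\kappa$ be $D$ times the Lipschitz constant of $a'$, and define on $X$
\begin{equation*}
F_k(x)\triangleq\max_{\theta\in\Theta_k}\Big[a(x)^\T(\theta_*-\theta)+\frac\kappa2\|x-x_{\rm c}\|^2\Big].
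\end{equation*}
Each function in brackets is convex, so $F_k$ is convex.
The functions $F_k$ have a common Lipschitz constant $L$ and satisfy $0\le F_{k+1}\le F_k\le\bar F$, where $L$ and $\bar F$ depend only on the listed quantities.
Thus,
\begin{equation*}
K_k\triangleq\{(x,y)\mid x\in X,\ F_k(x)\le y\le\bar F\}
\end{equation*}
is an increasing sequence of nonempty compact convex subsets of $X\times[0,\bar F]\subset\R^{n+1}$.

Let $\hat x_k\triangleq x(t)$ for some $t\in I_k$, and let $\Delta_k\triangleq F_{k-1}(\hat x_k)-F_{k+1}(\hat x_k)\ge0$.
Since \eqref{eq:lip} is $D$-Lipschitz, \eqref{eq:osc} and Proposition~\ref{prop:basic}(d) give $\tau_k\le\Delta_k+2D\rho_k$.
If $(x,y)\in K_{k-1}$ is at distance $r$ from $(\hat x_k,F_{k+1}(\hat x_k))\in K_{k+1}$, then
\begin{equation*}
F_{k+1}(\hat x_k)+r\ge y\ge F_{k-1}(x)\ge F_{k-1}(\hat x_k)-Lr.
\end{equation*}
Hence, $\Delta_k\le(1+L)\dH(K_{k+1},K_{k-1})$.
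After translating and scaling, we apply Lemma~\ref{lem:ball} in dimension $n+1$ to the even and odd subsequences in reverse order.
This bounds $\sum_{k<N}\Delta_k^{(n+2)/2}$ in terms of the listed quantities, and H\"older's inequality completes the proof.
\end{proof}

\section{Safe and Optimal Control}

Following \cite{gh}, we interpolate between samples so that the control is continuous in time.
Let $\xi:[0,1]\to[0,1]$ be continuous and nondecreasing with $\xi(0)=0$ and $\xi(1)=1$.
For $t\in\ST_k$, let $\xi_k\triangleq\xi\big((t-t_k)/(t_{k+1}-t_k)\big)$, and define
\begin{align}
\mu(t,x)&\triangleq\xi_k\ell(\Theta_k,a(x))+(1-\xi_k)\ell(\Theta_{k-1},a(x)),\label{eq:mu}\\
\theta(t)&\triangleq\xi_k\theta_k+(1-\xi_k)\theta_{k-1}.\label{eq:thetat}
\end{align}
The following result relates the resulting constraint to the ideal one.

\begin{proposition}\label{prop:mu}
Let $\mu$ be given by \eqref{eq:mu}. Then, the following hold:
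\begin{enumerate}
\item The rule \eqref{eq:mu} is valid.
\item For each fixed $x$, $\psi_*-\psi$ is nonnegative and nonincreasing in $t$.
\item For every cell $I\subseteq\ST_k$ and all $t\in I$,
\begin{equation}
0\le c(t)\le\langle s\rangle_I+\tau_k+D\rho_k.
\label{eq:point}
\end{equation}
Consequently, $e_k\le\tau_k+D\rho_k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\Theta_k\subseteq\Theta_{k-1}$, the function $\mu(\cdot,x)$ is nondecreasing on $\ST_k$ and lies between $\ell(\Theta_{k-1},a(x))$ and $\ell(\Theta_k,a(x))$.
Together with Proposition~\ref{prop:basic}(a), this proves (a) and (b).
The lower bound on $\mu$ and Proposition~\ref{prop:basic}(c) give \eqref{eq:point}.
Integrating \eqref{eq:point} over the cells of $\ST_k$ gives the bound on $e_k$.
\end{proof}

Next, evaluate $u_{\rm d}$ and $H$ at $\hat\theta=\theta(t)$, and define
\begin{align}
\omega(t,x)&\triangleq\psi(t,x,u_{\rm d},0),\label{eq:omega}\\
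q(t,x)&\triangleq L_g\psi_{d-1}H^{-1}(L_g\psi_{d-1})^\T+\beta^{-1}\psi_{d-1}^2,\\
\lambda_*(t,x)&\triangleq\max\{0,-\omega\}/q,\\
u_*(t,x)&\triangleq u_{\rm d}+\lambda_*H^{-1}(L_g\psi_{d-1})^\T,\\
\delta_*(t,x)&\triangleq\beta^{-1}\lambda_*\psi_{d-1}.\label{eq:delta}
\end{align}
These are the formulas of \cite{gh} with the new constraint function.
Assumption~\ref{as:2} implies that $q>0$, and substitution gives
\begin{equation}
\psi(t,x,u_*,\delta_*)=\omega+\lambda_*q=\max\{\omega,0\}\ge0.
\label{eq:feas}
\end{equation}
Moreover, at $(u_*,\delta_*)$, we have $\lambda_*\psi=0$, and the gradient of $\bar J$ with respect to $(\hat u,\hat\delta)$ is $\lambda_*\ge0$ times that of $\psi$.
Since $\bar J$ is strictly convex and $\psi$ is affine in $(\hat u,\hat\delta)$, the pair $(u_*,\delta_*)$ is the unique minimizer of \eqref{eq:cost} subject to $\psi\ge0$.
The minimum satisfies $\sqrt{2\bar J}=\max\{0,-\omega\}/\sqrt q$.
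This exceeds the corresponding value for the ideal constraint, with the same $x$, $u_{\rm d}$, and $H$, by at most $c/\sqrt q$.
Thus, a bound on $c$ also bounds the additional intervention.

The next theorem is the main result.

\begin{theorem}\label{th:main}
Consider \eqref{eq:dyn} under Assumptions~\ref{as:1} and~\ref{as:2}.
Let $u=u_*$ be given by \eqref{eq:mu}, \eqref{eq:thetat}, and \eqref{eq:omega}--\eqref{eq:delta} with the estimator of Section~\ref{sec:est}.
Then, for every $x_0\in\bar C$, every $\theta_*\in\Theta$, and every disturbance, the following hold:
\begin{enumerate}
\item There is a unique solution on a maximal interval $[0,t_{\rm m})$, and $x(t)\in\bar C$ on this interval.
If the solution is bounded, which is the case if $\bar C$ is bounded, then $t_{\rm m}=\infty$.

\item If $t_N<t_{\rm m}$ and $M,\sigma$ satisfy \eqref{eq:bounds}, then
\begin{equation*}
\sum_{k<N}\max\{e_k,0\}\lesssim R_N+D\sum_{k<N}\rho_k.
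\end{equation*}

\item If, in addition to the conditions in (b), $\sigma>0$ and $\gamma\in(0,1]$, then the number of $k<N$ with $e_k\ge\gamma\bs+D\rho_k$ is $\lesssim\Lambda\gamma^{-(p+1)/2}$.

\item If $t_{\rm m}=\infty$, $a(x(t))$ is bounded, and $\rho_k\to0$, then
\begin{equation*}
\limsup_{t\to\infty}\big[c(t)-\langle s\rangle_{I(t)}\big]\le0,
\end{equation*}
where $I(t)$ is the cell that contains $t$.

\item If $W=\{0\}$ and $t_{\rm m}=\infty$, then $0\le c\le D\rho_k$ on $\ST_k$ for all but at most $2p$ values of $k$.
In particular, if $\rho_k\to0$, then $c(t)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
To prove (a), suppose that the solution has been constructed on $[0,t_k]$.
Then, $\Theta_{k-1}$, $\Theta_k$, $\theta_{k-1}$, and $\theta_k$ are determined.
The functions $\ell(\Theta_j,\cdot)$ are Lipschitz, $a$ and $\underline b$ are locally Lipschitz, and $q$ is continuous and positive.
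Hence, on $[t_k,t_{k+1}]$, the closed-loop vector field is measurable in $t$, locally bounded, and locally Lipschitz in $x$ uniformly in $t$.
There is therefore a unique absolutely continuous solution, which either reaches $t_{k+1}$ or becomes unbounded.
Since $t_k\to\infty$, induction proves the claims on existence and uniqueness.

Let $z(t)\triangleq\psi_{d-1}(x(t))$.
The right side of \eqref{eq:margin} is nonnegative because $c\ge0$ and $s\le\overline b-\underline b$.
Thus, \eqref{eq:feas} gives $\dot z\ge-\alpha(z)-\delta_*z$ almost everywhere.
Suppose that $z(t'')<0$ for some $t''<t_{\rm m}$, and let $t'$ be the last time before $t''$ at which $z=0$.
Let $\kappa$ bound $|\delta_*|$ along the solution on $[t',t'']$.
On that interval, $z\le0$, so $\dot z\ge\kappa z$.
Hence, $e^{-\kappa t}z(t)$ is nondecreasing there, which contradicts $z(t'')<0$.
Thus, $\psi_{d-1}(x(t))\ge0$ on $[0,t_{\rm m})$.

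By induction on \eqref{eq:psii}, $\psi_i$ is a continuously differentiable function of $\psi_0,\ldots,L_f^i\psi_0$.
Assumption~\ref{as:1} therefore gives $\dot\psi_i=\psi_{i+1}-\alpha_i(\psi_i)$ for $i\le d-2$.
If $\psi_{i+1}\ge0$ along the solution, then $\dot\psi_i>0$ whenever $\psi_i<0$, so $\psi_i$ cannot become negative.
Applying this for $i=d-2,\ldots,0$ confirms (a).

Statements (b) and (c) follow from $e_k\le\tau_k+D\rho_k$ and Proposition~\ref{prop:depth}(a),(b).

To prove (d), let $M$ bound $\|a(x(t))\|$ on $[0,\infty)$.
For each $N$, choose $\sigma\ge MD$ that satisfies \eqref{eq:bounds}, so that $\bs=MD$ and $\Lambda=\log2$.
The bound in Proposition~\ref{prop:depth}(b) is then independent of $N$.
Hence, $\tau_k\to0$, and \eqref{eq:point} confirms (d).

To prove (e), note that $s=0$ and that $\sigma=0$ is admissible for every $N$.
Thus, (e) follows from \eqref{eq:point} and Proposition~\ref{prop:depth}(c).
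\end{proof}

The tolerance term in (b) is at the designer's disposal.
For example, $\rho_k=\rho_0(k+1)^{-2}$ makes it at most $2D\rho_0$, although smaller tolerances require more cells.
Under the hypotheses of Proposition~\ref{prop:n}, the sum in (b) is also at most $CN^{n/(n+2)}+3D\sum_{k<N}\rho_k$.
For bounded solutions of the pendulum in \cite{gh}, where $n=2$ and $p=5$, with a bounded torque disturbance added, this improves $N^{2/3}$ to $N^{1/2}$.

\begin{remark}\label{rem:gh}
Theorem~\ref{th:main}(e) concerns states on the trajectory, whereas \cite[Prop.~4(c)]{gh} concerns all states but requires excitation.
The latter conclusion is retained as follows.
Let $W=\{0\}$, and let $Z_k=\{\theta\mid\Phi_k\theta=y_k\}$, where
\begin{align*}
\Phi_k&\triangleq\textstyle\int_{\ST_k}\phi(x)\,\mathrm dt,\\
y_k&\triangleq x(t_{k+1})-x(t_k)-\textstyle\int_{\ST_k}[f(x)+g(x)u]\,\mathrm dt
\end{align*}
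are the data used in \cite{gh}.
If $\sum_{j\le k}\Phi_j^\T\Phi_j$ is nonsingular for a single $k$, then $\Theta_{k+1}=\{\theta_*\}$.
Hence, $\psi=\psi_*$ at every state for all $t\ge t_{k+2}$.

Moreover, let $\hat\theta_k$ and $\nu_k$ be the estimate and error bound of \cite{gh}, computed from the same record.
The proof of $\|\hat\theta_k-\theta_*\|\le\nu_k$ in \cite[Prop.~3(a)]{gh} uses only $\theta_*\in\Theta$ and $\Phi_j\theta_*=y_j$ for $j<k$.
It therefore applies to every point of $\Theta_k$, which gives $\ell(\Theta_k,a)\ge a^\T\hat\theta_k-\|a\|\nu_k$.
Thus, for the same record and the same $\xi$, our constraint is never more conservative than that of \cite{gh}.
\end{remark}

\section{Integrator with Uncertain Coupling}\label{sec:lower}

Let $h,M,D>0$ and $\sigma\ge0$, and consider the linear system
\begin{equation}
\dot z=u+v^\T\theta_*+w_1,\qquad\dot v=\frac2h(w_2-v),
\label{eq:ex}
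\end{equation}
where $x=(z,v)\in\R\times\R^p$, $z(0)\ge0$, $v(0)=0$, and
\begin{equation*}
\Theta=\tfrac D2\B,\qquad W=\big[-\tfrac\sigma2,\tfrac\sigma2\big]\times M\B,\qquad t_k=kh.
\end{equation*}
Let $\psi_0(x)=z$.
Then, Assumptions~\ref{as:1} and~\ref{as:2} hold with $d=1$, and we have $a(x)=v$, $\overline b-\underline b=\sigma$, and $s=\sigma/2-w_1$.
Since $\|w_2\|\le M$ implies $\|v\|\le M$, the bounds \eqref{eq:bounds} hold for all $N$.

The next result shows that no valid rule improves on the orders in Theorem~\ref{th:main}, regardless of its memory or computation.

\begin{theorem}\label{th:lower}
Consider \eqref{eq:ex} with $\theta_*=0$, any valid rule, and any locally integrable control.
Then, the following hold:
\begin{enumerate}
\item There is a disturbance such that $c(t)\ge s(t)$ for all $t\ge0$ and $\langle s\rangle_{\ST_k}=\bs/32$ for all $k$.
\item If $\sigma>0$ and $\gamma\in(0,1]$, then there are an integer $N_\gamma\gtrsim\Lambda\gamma^{-(p+1)/2}$ and a disturbance such that $e_k\ge\gamma\bs/32$ for all $k<N_\gamma$.
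\item For every $N\ge1$, there is a disturbance such that $\sum_{k<N}e_k\gtrsim R_N$.
\end{enumerate}
These disturbances do not depend on the rule or the control.
\end{theorem}

\begin{proof}
On each $\ST_k$, let $\chi(t)\triangleq1-|2(t-t_k)/h-1|$.
This function takes values in $[0,1]$, vanishes at the sample times, has mean $1/2$ on $\ST_k$, and has right derivative $\dot\chi=\pm2/h$.
Given $\varepsilon\in[0,\sigma/2]$ and vectors $a_k$ with $\|a_k\|\le M/2$, define on $\ST_k$
\begin{equation*}
w_1\triangleq\frac\sigma2-\varepsilon\chi,\qquad w_2\triangleq\Big(\chi+\frac h2\dot\chi\Big)a_k.
\end{equation*}
This disturbance takes values in $W$, and it yields $v=\chi a_k$ and $s=\varepsilon\chi$ on $\ST_k$.

Fix $k$, and suppose that
\begin{equation}
\vartheta\in\Theta,\qquad|a_j^\T\vartheta|\le\varepsilon\quad\text{for all }j<k.
\label{eq:hide}
\end{equation}
The record on $[0,t_k]$ also satisfies \eqref{eq:ex} if $\theta_*$ is replaced by $-\vartheta\in\Theta$ and $w_1$ is replaced on each $\ST_j$ by
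\begin{equation*}
w_1+v^\T\vartheta=\frac\sigma2-\chi\,(\varepsilon-a_j^\T\vartheta)\in\Big[-\frac\sigma2,\frac\sigma2\Big].
\end{equation*}
Thus, $-\vartheta$ is consistent at $t_k$, and validity gives $\mu(t,x(t))\le-\chi(t)a_k^\T\vartheta$ on $\ST_k$.
Since $\theta_*=0$, it follows that on $\ST_k$,
\begin{equation}
c-s\ge\chi\,(a_k^\T\vartheta-\varepsilon),\qquad e_k\ge\tfrac12(a_k^\T\vartheta-\varepsilon).
\label{eq:low}
\end{equation}

To prove (a), let $\varepsilon=\bs/16$, fix a unit vector $\nu$, and let $a_k=(2\varepsilon/D)\nu$ and $\vartheta=(D/2)\nu$ for all $k$.
Then, $\|a_k\|\le M/8$ and $a_k^\T\vartheta=\varepsilon$.
Hence, \eqref{eq:hide} holds, and \eqref{eq:low} confirms (a).

To prove (b), let $U$ be a maximal set of unit vectors such that $|\nu^\T\nu'|\le1/(1+\gamma)$ for all distinct $\nu,\nu'\in U$.
This set is finite because it is separated.
By maximality, every unit vector is within distance $\sqrt{2\gamma}$ of $U\cup(-U)$.
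The upper bound on the measure of a cap gives $|U|\gtrsim\gamma^{-(p-1)/2}$.

Let $\varepsilon=\bs/16$, and define
\begin{equation*}
r_i\triangleq\frac{D}{2(1+\gamma)^i},\qquad
L\triangleq\left\lfloor\frac{\log(4MD/\bs)}{\log(1+\gamma)}\right\rfloor.
\end{equation*}
The ratio in $L$ is at least 2, its numerator is at least $\Lambda$, and its denominator is at most $\gamma$.
Hence, $L\ge\Lambda/(2\gamma)$, and $N_\gamma\triangleq L|U|\gtrsim\Lambda\gamma^{-(p+1)/2}$.
Let $a_0,\ldots,a_{N_\gamma-1}$ list the vectors $(\varepsilon/r_i)\nu$, where $1\le i\le L$ and $\nu\in U$, in order of nondecreasing $i$, and let $a_k=0$ afterward.
Their norms are at most $\varepsilon/r_L\le M/2$.

For $a_k=(\varepsilon/r_i)\nu$, choose $\vartheta=r_{i-1}\nu\in\Theta$.
Consider an earlier vector $a_j=(\varepsilon/r_{i'})\nu'$.
If $i'<i$, then $|a_j^\T\vartheta|\le\varepsilon r_{i-1}/r_{i'}\le\varepsilon$.
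If $i'=i$, then $\nu'\ne\nu$, so $|a_j^\T\vartheta|=\varepsilon(1+\gamma)|\nu^\T\nu'|\le\varepsilon$.
Thus, \eqref{eq:hide} holds.
Since $a_k^\T\vartheta=(1+\gamma)\varepsilon$, \eqref{eq:low} gives $e_k\ge\gamma\bs/32$, which confirms (b).

To prove (c), first let $\varepsilon=0$, $a_0=(M/2)\nu$ for a unit vector $\nu$, and $a_k=0$ for $k\ge1$.
Using \eqref{eq:low} with $\vartheta=(D/2)\nu$ for $k=0$ and $\vartheta=0$ for $k\ge1$ gives
\begin{equation}
\sum_{k<N}e_k\ge MD/8.
\label{eq:first}
\end{equation}
This proves (c) if $\sigma=0$.
Otherwise, write the bound in (b) as $N_\gamma\ge\kappa\Lambda\gamma^{-(p+1)/2}$, where $\kappa>0$ depends only on $p$.
If $N<\kappa\Lambda$, then the second term of \eqref{eq:RN} is $\lesssim\bs\Lambda\le MD$, and \eqref{eq:first} suffices.
If $N\ge\kappa\Lambda$, then let $\gamma=(\kappa\Lambda/N)^{2/(p+1)}$, so that $N_\gamma\ge N$.
The disturbance in (b) yields
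\begin{equation*}
\sum_{k<N}e_k\ge\frac{N\gamma\bs}{32}\gtrsim\bs\,\Lambda^{\frac2{p+1}}N^{\frac{p-1}{p+1}}.
\end{equation*}
Selecting the disturbance that corresponds to the larger term of \eqref{eq:RN} confirms (c).
\end{proof}

Theorem~\ref{th:main}(b) with $\sum_k\rho_k\le M$ and Theorem~\ref{th:lower}(c) show that $R_N$ is the optimal worst-case order of the accumulated excess conservativeness among valid rules.
The lower bound does not apply to designs that revise $\mu$ between samples, or that maintain safety without certifying $\psi\le\psi_*$.
However, if the control is held between samples, then the same example limits every safe controller.

\begin{remark}
Suppose that $u$ is constant on each $\ST_k$, is determined by the record on $[0,t_k]$, and keeps $z\ge0$ in \eqref{eq:ex} for all parameters and disturbances.
Let $\theta_*=0$, apply the disturbance in Theorem~\ref{th:lower}(b), and fix $k<N_\gamma$.
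Compare this solution with the one that has parameter $-\vartheta$, the same record on $[0,t_k]$, the same $w_2$, and $w_1=-\sigma/2$ on $\ST_k$.
Both receive the same control on $\ST_k$, and the second has $z(t_{k+1})\ge0$.
Subtracting shows that the first satisfies
\begin{equation*}
z(t_{k+1})\ge\int_{\ST_k}\big[\sigma+\chi\,(a_k^\T\vartheta-\varepsilon)\big]\mathrm dt=h\sigma+\frac{h\gamma\bs}{32}.
\end{equation*}
In contrast, if $\theta_*=0$ is known, then the held control $u=\sigma/2-z(t_k)/h$ is safe and gives $z(t_{k+1})\le h\sigma$ for every disturbance.
Thus, in this setting, the excess appears as an additional distance from the boundary of the safe set at $\gtrsim\Lambda\gamma^{-(p+1)/2}$ sample times.
\end{remark}

\end{document}
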